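# The sharp gain from weighting two descent directions in the parallel LQP alternating direction method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel logarithmic-quadratic proximal (LQP) alternating direction method of Bnouhachem and Hamdi moves along a weighted sum of two descent directions, with a relaxation factor $\gamma\in(0,2)$ and a damping factor $\sigma\in(0,1)$. Its authors left the choice of the weights open. We determine how much this choice can be worth. For a solvable structured variational inequality with continuous monotone operators, we count the iterations needed to halve the distance to the solution set from all starting points near a given solution. On every such problem, the worst weights need at most $C/(\gamma(2-\gamma\sigma))$ times as many iterations as the best ones, even if the weights depend on the iteration and on the starting point. The constant $C$ is absolute, and linear programs in four variables attain this order for all $\gamma$ and $\sigma$. In the same measure, no weights beat the sequential method of Yuan and Li by more than a factor $C/(1-\mu)$, where $\mu\in(0,1)$ is the LQP parameter, provided that the sequential method has its penalty multiplied by $\sqrt2$ and its proximal matrices divided by $\sqrt2$. Under any other pair of scaling factors, either method can be quadratically slower than the other, and no larger gap is possible.

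**Key words.** Variational inequalities; logarithmic-quadratic proximal method; alternating direction method; parallel splitting; lower bounds.

**AMS Subject Classification:** 49J40, 65K15, 90C25.

## 1 Introduction

We study how far tuning can speed up a decomposition method for the convex program

$$\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b,\ x\in\mathbb R^n_+,\ y\in\mathbb R^m_+\},\tag{1.1}$$

where $A\in\mathbb R^{l\times n}$, $B\in\mathbb R^{l\times m}$ and $b\in\mathbb R^l$. With $f=\nabla\theta_1$ and $g=\nabla\theta_2$, its optimality conditions ask for $w=(x,y,\lambda)\in\mathcal W:=\mathbb R^n_+\times\mathbb R^m_+\times\mathbb R^l$ such that

$$(w'-w)^\top Q(w)\ge0\quad\forall w'\in\mathcal W,\qquad Q(w)=\begin{pmatrix}f(x)-A^\top\lambda\\ g(y)-B^\top\lambda\\ Ax+By-b\end{pmatrix}.\tag{1.2}$$

We allow arbitrary continuous monotone maps $f$ and $g$ in this structured variational inequality (SVI).

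The alternating direction method [9] treats $x$ and $y$ in turn. Yuan and Li [18] added the LQP term of [1] to both subproblems, which turns them into systems of equations. Bnouhachem and Hamdi [3] solved the two systems simultaneously, as in the parallel splitting of He [11], and followed this with a correction. In [2] they combined two correction directions with weights $\beta_1$ and $\beta_2$. They proved convergence for all weights and an ergodic $O(1/t)$ rate for $\beta_2=0$. Their experiments are sensitive to the weights and favor the method over sequential ones. They close by asking how the weights should be chosen for a given problem.

This question concerns one problem at a time, so worst-case rates over a class of problems, such as those in [5, 6, 8, 10], do not answer it. Two directions of this kind are compared in [12], through estimates of the progress made in one step. Whole runs can be compared through error bounds, since a linear rate forces an error bound and conversely (see [15]), but this round trip squares the number of iterations. For parallel against sequential updates, the model result is Young's comparison of the Jacobi and Gauss–Seidel methods on consistently ordered linear systems [17]. We know of no counterpart for (1.2).

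Let $T^-$ and $T^+$ be the numbers of iterations in which the best and the worst weights halve the distance to the solution set, uniformly over starting points near a solution (Definition 2.1). We prove the following, with $C$ an absolute constant.

1. On every solvable SVI, $T^+\le C\,T^-/(\gamma(2-\gamma\sigma))$. For all $\gamma$ and $\sigma$ there is a linear program on which two constant weights differ by a factor of at least $3/(8\gamma(2-\gamma\sigma))$ (Theorems 4.1 and 6.1).
2. On every solvable SVI, $T^-\ge(1-\mu)T_{\rm seq}/C$. Here $T_{\rm seq}$ is the corresponding number for the method of [18], with the matrices $(R,S,H)$ of the parallel method replaced by $(R/\sqrt2,S/\sqrt2,\sqrt2H)$ (Theorem 5.1).
3. With any other rescaling $(c_1R,c_1S,c_2H)$, including $c_1=c_2=1$, the largest gap between the two methods is quadratic in each direction (Theorems 5.2 and 6.2).

Uniformity over starting points cannot be dropped (Theorem 6.3).

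The main tool is an estimate in the spirit of Chernoff's $\sqrt n$ lemma [7], its nonlinear version [4, Chapter I] and Kobayashi's inequality [14]. Those results concern nonexpansive maps or exact resolvents. Ours allows the adaptive step size, the projection and the LQP term, and its constant stays bounded as $\gamma\sigma\to2$. That uniformity yields the sharp factor.

## 2 The methods under comparison

Throughout, $R$ and $S$ are positive definite diagonal matrices, $H$ is symmetric positive definite, $\mu\in(0,1)$, and $\mathcal W_{++}=\mathbb R^n_{++}\times\mathbb R^m_{++}\times\mathbb R^l$. The letter $C$ denotes absolute constants, which may change from line to line.

**Assumption A.** The maps $f$ and $g$ are continuous and monotone on $\mathbb R^n_+$ and $\mathbb R^m_+$.

**Assumption B.** Problem (1.2) has a nonempty solution set $\mathcal W^*$.

For positive vectors $u$ and $v$, with componentwise operations, the LQP term is

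$$\Lambda(u,v)=(v-u)+\mu\Big(u-\frac{u^2}{v}\Big)=-(1+\mu)(u-v)-\mu\frac{(u-v)^2}{v}.\tag{2.1}$$

**Lemma 2.1** ([18]; see [2, Lemma 2.2]). *If $q$ is continuous and monotone on $\mathbb R^n_+$ and $u>0$, then $q(v)+R\Lambda(u,v)=0$ has exactly one solution $v>0$.*

Put
$$G=\operatorname{diag}\big((1+\mu)R+A^\top HA,\ (1+\mu)S+B^\top HB,\ H^{-1}\big),$$
and let $M$ be the same matrix with $\mu=0$.

**Algorithm 2.1 (parallel method [2]).**

**Step 0.** Choose $\gamma\in(0,2)$, $\sigma\in(0,1)$ and $w^0\in\mathcal W_{++}$.

**Step 1.** *Prediction.* Find $\tilde w^k\in\mathcal W_{++}$ from
$$\begin{aligned}
&f(\tilde x^k)-A^\top[\lambda^k-H(A\tilde x^k+By^k-b)]+R\Lambda(x^k,\tilde x^k)=0,\\
&g(\tilde y^k)-B^\top[\lambda^k-H(Ax^k+B\tilde y^k-b)]+S\Lambda(y^k,\tilde y^k)=0,\\
&\tilde\lambda^k=\lambda^k-H(A\tilde x^k+B\tilde y^k-b).
\end{aligned}$$
Set $r^k=w^k-\tilde w^k$ and $\hat w^k=(\tilde x^k,\tilde y^k,\lambda^k-H(Ax^k+By^k-b))$.

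**Step 2.** *Correction.* Choose a weight $\beta\in[0,1]$, which may depend on $k$, and set
$$\varphi_k=\|r^k\|_M^2+(r^k_\lambda)^\top(Ar^k_x+Br^k_y),\qquad \alpha_k=\frac{\varphi_k}{\|r^k\|_G^2},\qquad d^k=\beta Q(\hat w^k)+(1-\beta)Gr^k,$$
$$\bar w^k=P_{\mathcal W,G}[w^k-\gamma\alpha_kG^{-1}d^k],\qquad w^{k+1}=(1-\sigma)w^k+\sigma\bar w^k.$$

**Remark 2.1.** The iteration in [2] depends on its weights only through $\beta=\beta_1/(\beta_1+\beta_2)$, and its vector $D(w^k,\tilde w^k)$ equals $Q(\hat w^k)$. We project in the $G$-norm, as the proofs in [2] require. We omit the stopping test. If $r^k=0$ we put $\alpha_k=1$, and the sequence is then constant.

**Algorithm 2.2 (sequential method [18], with matrices $R',S',H'$).** Starting from $w^0\in\mathcal W_{++}$, solve in turn
$$\begin{aligned}
&f(x^{k+1})-A^\top[\lambda^k-H'(Ax^{k+1}+By^k-b)]+R'\Lambda(x^k,x^{k+1})=0,\\
&g(y^{k+1})-B^\top[\lambda^k-H'(Ax^{k+1}+By^{k+1}-b)]+S'\Lambda(y^k,y^{k+1})=0,\\
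&\lambda^{k+1}=\lambda^k-H'(Ax^{k+1}+By^{k+1}-b).
\end{aligned}$$

We measure the distance $\delta(w)$ from $w$ to $\mathcal W^*$ in the natural norm of each method. This is the $G$-norm for Algorithm 2.1. For Algorithm 2.2 it is the norm given by $\operatorname{diag}((1+\mu)R',\,(1+\mu)S'+B^\top H'B,\,H'^{-1})$.

**Definition 2.1.** Fix $w^*\in\mathcal W^*$. A *halving time* is the least integer $t\ge1$ such that $\delta(w^t)\le\delta(w^0)/2$ for all $w^0\in\mathcal W_{++}$ in some neighborhood of $w^*$. It is $\infty$ if there is no such $t$. For Algorithm 2.1 we write

- $T(\beta)$ if the weight is the constant $\beta$;
- $T^+$ if the inequality must hold for every sequence of weights;
- $T^-$ if it must hold for some sequence of weights, which may depend on $w^0$.

For Algorithm 2.2 we write $T_{\rm seq}$.

Thus $T^-\le T(\beta)\le T^+$, and $T^-$ is a lower bound for every rule that selects the weights.

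## 3 Basic results

We compare both algorithms with one differential equation. Let $\mathcal H$ be the Euclidean space of vectors $(x,y,p,q,\lambda)$, with $p,q\in\mathbb R^l$ and squared norm
$$(1+\mu)\|x\|_R^2+(1+\mu)\|y\|_S^2+\|p\|_H^2+\|q\|_H^2+\|\lambda\|_{H^{-1}}^2 .$$
We identify $w=(x,y,\lambda)$ with $(x,y,Ax,By,\lambda)$, so that $\|w\|=\|w\|_G$. Unmarked norms and inner products are those of $\mathcal H$. The extra dimensions are needed only in Section 5.

For $z\in\mathcal H$, let $Jz$ be the unique $u\in\mathcal W$ that solves the strongly monotone variational inequality
$$Q(u)^\top(w-u)\ge\langle z-u,w-u\rangle\quad\forall w\in\mathcal W,\tag{3.1}$$
and put $\rho(z)=z-Jz$. The map $\rho$ vanishes on $\mathcal W^*$. Since $Q$ is monotone,
$$Q(w)^\top(w-Jz)\ge\langle\rho(z),w-Jz\rangle\quad\forall w\in\mathcal W,\tag{3.2}$$
$$\langle\rho(z)-\rho(z'),z-z'\rangle\ge\|\rho(z)-\rho(z')\|^2.\tag{3.3}$$
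In particular, $\rho$ is monotone and 1-Lipschitz. We call the solutions of $\dot Z=-\rho(Z)$ *flows*. The distance between two flows is nonincreasing, and so is the distance from a flow to $\mathcal W^*$.

**Lemma 3.1.** *(a) Every $w=(x,y,\lambda)$ satisfies $\|Ax+By-b\|_H\le2\|\rho(w)\|$.*

*(b) Suppose that $\hat w\in\mathcal W$, $\|z-\hat w\|\le3s$, and $Q(\hat w)^\top(\hat w-w)\le s\|\hat w-w\|+s^2$ for all $w\in\mathcal W$. Then $\|\rho(z)\|\le8s$.*

**Proof:** (a) Let $u=Jw$ and $v=w-u$. Varying the multiplier in (3.1) gives $Au_x+Bu_y-b=H^{-1}v_\lambda$. Hence $Ax+By-b=Av_x+Bv_y+H^{-1}v_\lambda$, whose $H$-norm is at most $\sqrt3\|v\|$.

(b) Let $X=\|\hat w-Jz\|$. By (3.2),
$$X^2-3sX\le\langle z-Jz,\hat w-Jz\rangle\le Q(\hat w)^\top(\hat w-Jz)\le sX+s^2.$$
So $X\le5s$, and $\|\rho(z)\|\le 3s+X\le8s$. □

The next definition collects the properties shared by the two algorithms.

**Definition 3.1.** Let $0<\kappa\le\tau\le2$. A sequence $\{w^k\}\subset\mathcal W$ is a *$(\tau,\kappa)$-run* if there are $z^k\in\mathcal H$ with $\|z^k-w^k\|\le2\|\rho(w^k)\|$, points $\hat w^k\in\mathcal W$, numbers $h_k\in[\tau/4,2\tau]$ and $e_k\ge0$, and a linear map $L$ on $\mathcal H$ with $\|L\|\le3$, such that
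$$2h_kQ(\hat w^k)^\top(\hat w^k-w)\le\|z^k-w\|^2-\|z^{k+1}-w\|^2-e_k\quad\forall w\in\mathcal W,\tag{3.4}$$
$$\|h_k(z^k-\hat w^k)-L(z^k-z^{k+1})\|^2\le72h_ke_k,\tag{3.5}$$
$$\kappa\sum_{k\ge2}\|\rho(w^k)\|^2\le\sum_{k\ge0}e_k.\tag{3.6}$$
We write $t_k=h_0+\dots+h_{k-1}$ and $\delta_k=\operatorname{dist}(z^k,\mathcal W^*)$.

For $w\in\mathcal W^*$ the left side of (3.4) is nonnegative, by monotonicity. So $\|z^k-w\|$ is nonincreasing for every solution $w$, and
$$\delta_{k+1}^2\le\delta_k^2-e_k.\tag{3.7}$$

The following lemma refines [2, Theorems 2.1 and 3.1]. It makes use of a squared term that appears in the latter theorem and is discarded afterwards in [2].

**Lemma 3.2.** *For any weights, Algorithm 2.1 generates a $(\tau,\kappa)$-run with $z^k=w^k$, $\tau=\gamma\sigma$, $h_k=\tau\alpha_k$ and $\kappa=\tau(2-\tau)/2048$. Moreover,*
$$\|\rho(w^k)\|\le8\|r^k\|,\qquad e_k\ge\frac{\tau(2-\tau)}{32}\|r^k\|^2,\qquad\|w^k-w^{k+1}\|\le2\sigma\delta_k.\tag{3.8}$$

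**Proof:** We drop the index $k$ where possible. Define the linear map $Nr=(r_x,\,r_y,\,r_\lambda+H(Ar_x+Br_y))$. Then $w^k-\hat w=Nr$ and $\|N\|\le1+\sqrt2$. By (2.1), the prediction step reads
$$Q(\hat w)=Gr+\xi,\qquad \xi=\big(\mu Rr_x^2/\tilde x,\ \mu Sr_y^2/\tilde y,\ 0\big).\tag{3.9}$$
Put $\eta=\xi^\top\hat w=\mu(\|r_x\|_R^2+\|r_y\|_S^2)\le\|r\|^2$. Then
$$\xi^\top(\hat w-w)\le\eta\quad\forall w\in\mathcal W,\qquad \varphi=\langle r,Nr\rangle-\eta,\qquad d=Gr+\beta\xi.$$
Lemma 3.1(b) with $s=\|r\|$ gives the first bound in (3.8). Also
$$|r_\lambda^\top(Ar_x+Br_y)|\le\tfrac1{\sqrt2}\big(\|Ar_x\|_H^2+\|Br_y\|_H^2+\|r_\lambda\|_{H^{-1}}^2\big).$$
Since $1/2<1/(1+\mu)<1$, it follows that $|\alpha-1|\le1/\sqrt2$. Hence $h\in[\tau/4,2\tau]$.

Let $a=\gamma\alpha$ and $\pi=w^k-\bar w$. For $w\in\mathcal W$ we have
$$\begin{aligned}
Q(\hat w)^\top(\hat w-w)&\le d^\top(\hat w-\bar w)+d^\top(\bar w-w)+(1-\beta)\eta,\\
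d^\top(\hat w-\bar w)&\le\langle r,\pi-Nr\rangle+\beta\eta,\\
a\,d^\top(\bar w-w)&\le\langle\pi,\bar w-w\rangle,
\end{aligned}$$
the last by the characterization of the projection. Together these give
$$aQ(\hat w)^\top(\hat w-w)\le\langle\pi,w^k-w\rangle-\|\pi\|^2+a\langle r,\pi\rangle-a\varphi.\tag{3.10}$$
Multiply by $2\sigma$ and use $w^k-w^{k+1}=\sigma\pi$. We obtain (3.4) with
$$\begin{aligned}
e&=\sigma\big[(2-\sigma)\|\pi\|^2-2a\langle r,\pi\rangle+2a\varphi\big]\\
&=\sigma\big[\|\pi-ar\|^2+(1-\sigma)\|\pi\|^2+\gamma(2-\gamma)\alpha^2\|r\|^2\big].
\end{aligned}$$
The second expression shows that
$$e\ge\|w^k-w^{k+1}-hr\|^2.\tag{3.11}$$
Minimizing the first expression over $\pi$, and using $4-2\sigma-\gamma\ge2-\gamma\sigma$, gives
$$e\ge h\alpha\,\frac{4-2\sigma-\gamma}{2-\sigma}\,\|r\|^2\ge\frac{2-\tau}{8}\,h\|r\|^2.\tag{3.12}$$
This proves the second bound in (3.8), and (3.6) follows.

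If $\tau\le1$, take $L=0$. Then $\|hNr\|^2\le9h^2\|r\|^2\le72he$ by (3.12). If $\tau>1$, take $L=N$, extended by zero on the orthogonal complement of its domain. By (3.11) and $h\ge1/4$, the left side of (3.5) is at most $9e\le36he$. So (3.5) holds in both cases.

Finally, $a\|r\|^2\le2\varphi$ implies $a\langle r,\pi\rangle-a\varphi\le\|\pi\|^2/2$. With $w$ the solution nearest to $w^k$, (3.10) gives $\|\pi\|\le2\delta_k$. □

We now show that every run follows a flow, with an error bound that does not involve $\kappa$.

**Theorem 3.1.** *Let $\{w^k\}$ be a $(\tau,\kappa)$-run and let $Z$ be the flow with $Z(0)=w^0$. Then*
$$\|z^k-Z(t_k)\|\le C\,\|\rho(w^0)\|\sqrt{1+t_k}\qquad(k\ge0).$$
*Condition (3.6) is not needed, so the bound also applies to every tail of a run.*

**Proof:** The flows from $w^0$ and from $z^0$ stay within $2\|\rho(w^0)\|$ of each other, and $\rho_0:=\|\rho(z^0)\|\le3\|\rho(w^0)\|$. We may therefore let $Z$ start at $z^0$ and prove the bound with $\rho_0$.

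The function $v(t)=\rho(Z(t))$ is locally Lipschitz. By (3.3), $-\langle\dot v,v\rangle\ge\|\dot v\|^2$ almost everywhere. Hence $\|v(t)\|\le\rho_0$ and $\int_0^\infty\|\dot v\|^2\le\rho_0^2/2$, so
$$\int_0^t\|\dot v\|\le\rho_0\sqrt t.\tag{3.13}$$
Put $v_k=v(t_k)$, $u_k=JZ(t_k)=Z(t_k)-v_k$ and $E_k=z^k-u_k$. Then $\|E_0\|=\rho_0$. Since $h_k\le4$,
$$s_k:=u_k-u_{k+1}=\int_{t_k}^{t_{k+1}}v+v_{k+1}-v_k=h_kv_{k+1}+\zeta_k,\qquad\|\zeta_k\|\le5\int_{t_k}^{t_{k+1}}\|\dot v\|.$$
Take $w=u_{k+1}$ in (3.4) and apply (3.2) at $Z(t_{k+1})$. This gives
$$\begin{aligned}
\|E_{k+1}\|^2&\le\|E_k+s_k\|^2-2h_k\langle v_{k+1},E_k+s_k\rangle+2h_k\langle v_{k+1},z^k-\hat w^k\rangle-e_k\\
&\le\|E_k+\zeta_k\|^2+2h_k\langle v_{k+1},z^k-\hat w^k\rangle-e_k .
\end{aligned}$$
Now use (3.5), the identity $z^k-z^{k+1}=E_k-E_{k+1}+s_k$, and the inequality $2\rho_0\sqrt{72h_ke_k}-e_k\le72h_k\rho_0^2$. We get
$$\|E_{k+1}\|^2\le\|E_k+\zeta_k\|^2+2\langle v_{k+1},L(E_k-E_{k+1})\rangle+6\rho_0\|s_k\|+72h_k\rho_0^2.\tag{3.14}$$

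Fix an index $i$, and let $t=t_i$ and $X=\max_{k\le i}\|E_k\|$. For $j\le i$, (3.13) gives
$$\sum_{k<j}\|\zeta_k\|\le5\rho_0\sqrt t,\qquad\sum_{k<j}\|s_k\|\le\rho_0(t+5\sqrt t).$$
Summation by parts and (3.13) give
$$\sum_{k<j}\langle v_{k+1},L(E_k-E_{k+1})\rangle\le3X\rho_0(2+\sqrt t).$$
Summing (3.14) over $k<j$ and maximizing over $j\le i$, we find
$$X^2\le X\rho_0(12+16\sqrt t)+\rho_0^2(1+30\sqrt t+103t).$$
Thus $X\le C\rho_0\sqrt{1+t}$. Since $\|z^i-Z(t_i)\|\le X+\rho_0$, the theorem follows. □

The next theorem transfers progress from one run to another.

**Theorem 3.2.** *Let $\{w^k\}$ be a $(\tau,\kappa)$-run with $\delta_0\le D$, and let $t\ge1$ be an integer. Suppose that each $w^j$ is the starting point of a $(\tau',\kappa')$-run whose distances satisfy $\delta'_t\le\frac14\max\{D,\delta'_0\}$. Then*
$$\delta_k\le D/2\quad\text{for all }k\ge C(1+\tau't)/\kappa.$$

**Proof:** Let $k_0\ge1$ be an integer. By (3.6) and (3.7), some $j\in\{2,\dots,k_0+1\}$ satisfies
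$$\bar\rho:=\|\rho(w^j)\|\le D/\sqrt{\kappa k_0}.$$
Let $Z$ be the flow from $w^j$. The second run from $w^j$ has $\delta_0'\le D+4\bar\rho$, and its first $t$ step sizes have a sum $s\le2\tau't$. By Theorem 3.1,
$$\operatorname{dist}(Z(s'),\mathcal W^*)\le D/4+C\bar\rho\sqrt{1+s}$$
for $s'=s$, and hence for all $s'\ge s$.

Now continue the first run from $w^j$. After some number $i\le1+4s/\tau$ of steps, the sum of its step sizes lies in $[s,s+4]$. A second use of Theorem 3.1 gives
$$\delta_{j+i}\le\frac D4+CD\sqrt{\frac{1+\tau't}{\kappa k_0}}.$$
The right side is at most $D/2$ when $k_0$ is a large absolute multiple of $(1+\tau't)/\kappa$. Since $\kappa\le\tau\le2$, we then have $j+i\le C(1+\tau't)/\kappa$. □

## 4 Influence of the weights

From now on $\tau=\gamma\sigma$.

**Theorem 4.1.** *Under Assumptions A and B, at every solution $w^*$ and for all $\gamma\in(0,2)$ and $\sigma\in(0,1)$,*
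$$T^+\le\frac{C}{\gamma(2-\gamma\sigma)}\,T^-.$$
*The constant does not depend on the problem, its dimension, or $\mu,R,S,H$.*

**Proof:** Assume $T^-<\infty$, and take the neighborhood in its definition to be a $G$-ball about $w^*$. No run leaves this ball. From each of its points in $\mathcal W_{++}$, suitable weights therefore divide the distance by four in $2T^-$ steps. Apply Theorem 3.2, with $D=\delta_0$, to an arbitrary run in the ball. By Lemma 3.2,
$$T^+\le C\,\frac{1+\tau T^-}{\tau(2-\tau)}.\tag{4.1}$$
If all starting points near $w^*$ are solutions, then $T^+=T^-=1$ and there is nothing to prove. Otherwise the last bound in (3.8) gives $\delta_t\ge(1-2\sigma t)\delta_0$, so $T^-\ge1/(4\sigma)$. Hence $1+\tau T^-\le6\sigma T^-$, and (4.1) gives the claim. □

**Remark 4.1.** For affine $f$ and $g$ these times are finite. Indeed, polyhedral multifunctions are locally upper Lipschitz [16], so $\delta(w)=O(\|\rho(w)\|)$ near $w^*$. Then (3.7) and (3.8) give a linear rate.

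**Remark 4.2.** Theorem 3.2 also covers distant starting points and sublinear convergence. Take a $G$-ball of any radius $D_0$ about $w^*$. Suppose that from each starting point in it, the best weights reach $\delta\le\epsilon$ within $t(\epsilon)$ steps. Applying the theorem with $D=D_0,D_0/2,\dots$ shows that arbitrary weights reach $\delta\le2^{-j}D_0$ within
$$\frac{C}{\tau(2-\tau)}\sum_{i=1}^j\big(1+\tau\,t(2^{-i-1}D_0)\big)$$
steps. In particular, a uniform bound $O(\epsilon^{-p})$, $p>0$, for the best weights holds for all weights.

## 5 Comparison with the sequential method

The two algorithms are Fejér monotone in different norms. We reconcile them by replacing the entry $Ax$ in $\mathcal H$ with $b-By$.

**Lemma 5.1.** *With $(R',S',H')=(R/\sqrt2,S/\sqrt2,\sqrt2H)$, Algorithm 2.2 generates a $(1,(1-\mu)/512)$-run with*
$$h_k=\sqrt2,\qquad z^k=(x^k,\ y^k,\ b-By^k,\ By^k,\ \lambda^k).$$
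*For every solution $w$, $\|z^k-w\|$ is $2^{1/4}$ times the distance from $w^k$ to $w$ in the natural norm of Algorithm 2.2.*

**Proof:** The last assertion follows from $Ax+By=b$ at a solution. Lemma 3.1(a) gives $\|z^k-w^k\|\le2\|\rho(w^k)\|$. Put
$$\Delta x_k=x^k-x^{k+1},\quad\Delta y_k=y^k-y^{k+1},\quad p=Ax^{k+1}+By^{k+1}-b,\quad q=B\Delta y_k,$$
$$\hat w^k=(x^{k+1},y^{k+1},\lambda^{k+1}-Hq/\sqrt2),\qquad \xi^k=\big(\mu R\Delta x_k^2/x^{k+1},\ \mu S\Delta y_k^2/y^{k+1},\ 0\big),$$
and $\Sigma_k=\|\Delta x_k\|_R^2+\|\Delta y_k\|_S^2$.

The brackets in the two subproblems equal $\lambda^{k+1}-\sqrt2Hq$ and $\lambda^{k+1}$, that is, $\hat\lambda^k\mp Hq/\sqrt2$. By (2.1),
$$\sqrt2\,Q(\hat w^k)=\begin{pmatrix}(1+\mu)R\Delta x_k-A^\top Hq\\(1+\mu)S\Delta y_k+B^\top Hq\\ \sqrt2\,p\end{pmatrix}+\xi^k.$$
We have $\Delta z_k:=z^k-z^{k+1}=(\Delta x_k,\Delta y_k,-q,q,\sqrt2Hp)$. Hence, for $w\in\mathcal W$,
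$$\sqrt2\,Q(\hat w^k)^\top(\hat w^k-w)\le\langle\Delta z_k,\hat w^k-w\rangle+\mu\Sigma_k.\tag{5.1}$$
Moreover,
$$z^k-\hat w^k=\Delta z_k+(0,0,-p,0,Hq/\sqrt2).$$
The last vector is the image of $\Delta z_k$ under a fixed linear map of norm $1/\sqrt2$, which reads $q$ and $p$ from the last two entries. So the left side of (3.5) vanishes for a suitable $L$ with $\|L\|\le1+\sqrt2$. We also get $\langle\Delta z_k,z^k-\hat w^k\rangle=\|\Delta z_k\|^2+2p^\top Hq$. Therefore (5.1) gives (3.4) with
$$e_k=\|\Delta z_k\|^2+4p^\top Hq-2\mu\Sigma_k=(1-\mu)\Sigma_k+2\|p+q\|_H^2.\tag{5.2}$$

It remains to prove (3.6). The second subproblem reads
$$\sqrt2\big(g(y^{k+1})-B^\top\lambda^{k+1}\big)=(1+\mu)S\Delta y_k+\xi^k_y.$$
For $k\ge1$, use this at the indices $k-1$ and $k$. Monotonicity of $g$ yields
$$-2p^\top Hq\le(1+\mu)\Delta y_k^\top S(\Delta y_{k-1}-\Delta y_k)+\Delta y_k^\top(\xi_y^{k-1}-\xi_y^k).$$
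The last term is at most
$$(y^k)^\top\xi_y^{k-1}+(y^{k+1})^\top\xi^k_y=\mu\|\Delta y_{k-1}\|_S^2+\mu\|\Delta y_k\|_S^2.$$
Completing the square in $\Delta y_k$ gives $-2p^\top Hq\le2\Sigma_{k-1}$. By (5.2),
$$\|\Delta z_k\|^2\le e_k+4\Sigma_{k-1}+2\Sigma_k\le\frac{4(e_{k-1}+e_k)}{1-\mu}.$$
Finally, $\|w^{k+1}-\hat w^k\|\le\|\Delta z_k\|$. So (5.1) and Lemma 3.1(b) give $\|\rho(w^{k+1})\|\le8\|\Delta z_k\|$. Summing the squares over $k\ge1$ proves (3.6). □

**Theorem 5.1.** *Let Assumptions A and B hold, and let Algorithm 2.2 use $(R/\sqrt2,S/\sqrt2,\sqrt2H)$. At every solution,*
$$T_{\rm seq}\le C\,\frac{1+\tau T^-}{1-\mu},\qquad T^+\le\frac{C}{\tau(2-\tau)}\,T_{\rm seq}.$$
*In particular, $T^-\ge(1-\mu)T_{\rm seq}/C$ for all $\gamma\in(0,2)$ and $\sigma\in(0,1)$.*

**Proof:** A run of either method that starts close enough to $w^*$ stays in any prescribed neighborhood of $w^*$. From each of its points, the other method can therefore divide its own distance by four in $2T^-$ or $2T_{\rm seq}$ steps, respectively, if that number is finite. Apply Theorem 3.2 with $D=\delta_0$ in both directions, using Lemmas 3.2 and 5.1. □

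For other scalings we fall back on the error bound argument mentioned in the introduction. Section 6.2 shows that it cannot be improved.

**Theorem 5.2.** *Let Assumptions A and B hold, and let Algorithm 2.2 use $(c_1R,c_1S,c_2H)$ with $c_1,c_2>0$. Then*
$$T^+\le K\,T_{\rm seq}^2,\qquad T_{\rm seq}\le K\,(T^-)^2,$$
*where $K$ depends only on $\gamma,\sigma,\mu,c_1,c_2$.*

**Proof:** Implied constants in this proof depend only on these five numbers. By Theorem 5.1, $T_{\rm seq}$ is comparable to both the best and the worst halving time of Algorithm 2.1 with the matrices
$$(\sqrt2c_1R,\ \sqrt2c_1S,\ c_2H/\sqrt2).\tag{5.3}$$
We mark the objects of that algorithm with a prime. The $G$-norm and the $G'$-norm are equivalent, with constants depending only on $c_1$ and $c_2$. By symmetry it suffices to show that $T^+=O(t^2)$, where $t=(T^-)'$.

Let $w\in\mathcal W_{++}$ be near $w^*$, and let $r$ be its unprimed residual. By (3.9) and Lemma 3.1(b) in the $G'$-norm, $\|\rho'(w)\|=O(\|r\|)$. The speed of a flow is nonincreasing. So by Theorem 3.1, any $t$ primed steps from $w$ move it by $O(t\|r\|)$. Some choice of these steps halves the distance, and hence $\delta(w)=O(t\|r\|)$. Now (3.7) and (3.8) give $\delta_{k+1}^2\le(1-c/t^2)\delta_k^2$ for some $c>0$ and all weights. □

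## 6 Examples

### 6.1 A linear program on which the weights matter most

**Theorem 6.1.** *For all $\mu,\sigma\in(0,1)$ and $\gamma\in(0,2)$, there is a linear program (1.1) with $n=m=2$ and $l=1$, and a solution $w^*$, such that for $R=S=I$ and $H=1$,*
$$T(\beta)\le\frac2\sigma\quad(0<\beta\le1),\qquad T(0)\ge\frac{3}{4\tau(2-\tau)}.$$
*Hence $T^+/T^-\ge T(0)/T(1)\ge3/(8\gamma(2-\gamma\sigma))$.*

**Proof:** For a large $\nu$, consider
$$\min\{x_1+x_2+y_1+y_2\mid\nu(x_1-x_2)-\nu(y_1-y_2)=0,\ x,y\ge0\}.$$
The solutions of (1.2) are $x=y=0$, $|\lambda|\le1/\nu$. Take $w^*=0$. Both primal blocks of $G$ equal the matrix $\Gamma$ defined by
$$\|x\|_\Gamma^2=(1+\mu)\|x\|_2^2+\nu^2(x_1-x_2)^2.$$
Near $w^*$ we have $\delta(w)^2=\|x\|_\Gamma^2+\|y\|_\Gamma^2$. By (3.7) and (3.8), $r=O(\|w\|)$.

Let $\beta>0$. As $w\to0$, the block $d_x$ tends to $\beta(1,1)^\top$. So $\Gamma x-\gamma\alpha d_x\le0$ near $w^*$, which means that $\bar x=0$. Likewise $\bar y=0$. Each step therefore multiplies the distance by $1-\sigma$, and $T(\beta)\le\lceil1/\sigma\rceil\le2/\sigma$.

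Let $\beta=0$, and let $t$ be the largest integer strictly less than $3/(4\tau(2-\tau))$. We must show that $T(0)>t$. We may assume $t\ge1$, so that $\tau\ne1$. Bernoulli's inequality gives
$$|1-\tau|^{2t}\ge1-t\tau(2-\tau)>1/4.\tag{6.1}$$

Start from $x^0=y^0=s(2,1)^\top$ and $\lambda^0=0$, with $s>0$. By symmetry, $x^k=y^k$ and $\lambda^k=0$ for all $k$. Equation (3.9) becomes $1=(\Gamma r_x)_i+\mu(r_x)_i^2/\tilde x_i$, so $\tilde x=O(s^2)$. The projection $P$ onto $\mathbb R^2_+$ in the $\Gamma$-norm is continuous and positively homogeneous. Hence, as $s\to0$, each $x^k/s$ tends to $X^k$, where $X^0=(2,1)^\top$ and
$$X^{k+1}=(1-\sigma)X^k+\sigma P[(1-\gamma\bar\alpha_k)X^k],\qquad\bar\alpha_k=1-\mu\|X^k\|_2^2/\|X^k\|_\Gamma^2.$$

Next let $\nu\to\infty$. Comparing $P[u]$ with the nonnegative vector $u+\|u\|_\infty(1,1)^\top$ gives $\|P[u]-u\|_\Gamma\le2\|u\|_\infty$. So $P$ keeps bounded vectors bounded, uniformly in $\nu$, and changes the difference of their coordinates by $O(1/\nu)$. By induction on $k\le t$, the vector $X^k$ stays bounded, $X^k_1-X^k_2\to(1-\tau)^k\neq0$, and $\bar\alpha_k\to1$. Therefore
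$$\|X^t\|_\Gamma/\|X^0\|_\Gamma\to|1-\tau|^t.$$
By (6.1) we can fix $\nu$ so that this ratio exceeds $1/2$. Then $\delta_t>\delta_0/2$ for all small $s$. Since $\delta_k$ is nonincreasing, $T(0)>t$. □

Theorems 4.1 and 6.1 show that the largest possible value of $T^+/T^-$ has the exact order $1/(\gamma(2-\gamma\sigma))$ on the whole parameter range.

### 6.2 Two oscillators with a common damper

**Theorem 6.2.** *Fix $\mu,\sigma\in(0,1)$, $\gamma\in(0,2)$ and positive numbers $(c_1,c_2)\ne(1/\sqrt2,\sqrt2)$. Let Algorithm 2.1 use $(I,I,I)$ and Algorithm 2.2 use $(c_1I,c_1I,c_2I)$. There are two families of affine monotone SVIs with $n+m+l=6$, indexed by $\epsilon\to0$, such that*
$$T^-=\Omega(\epsilon^{-2}),\quad T_{\rm seq}=O(\epsilon^{-1})\quad\text{on the first,}$$
$$T_{\rm seq}=\Omega(\epsilon^{-2}),\quad T^+=O(\epsilon^{-1})\quad\text{on the second.}$$
*If $c_2\ne2c_1$, and in particular if both methods use the same matrices, these problems can be taken to be convex quadratic programs.*

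**Proof:** Suppose first that $Q(w)=K(w-w^*)$, with $K$ invertible and monotone and $w^*\in\mathcal W_{++}$. Then $w^*$ is the only solution. The proximal iteration $w^{k+1}=Jw^k$ is a $(1,1)$-run, with $z^k=w^k$, $\hat w^k=w^{k+1}$, $h_k=1$, $L=I$ and $e_k=\|\rho(w^k)\|^2$. Near $w^*$ it stays in $\mathcal W_{++}$ and is affine, and its halving time is
$$T_G=\min\{t:\|(I+G^{-1}K)^{-t}\|_G\le1/2\}.$$
Apply Theorem 3.2 as in the proof of Theorem 5.1. It shows that $T^\pm$ are comparable to $T_G$, and that $T_{\rm seq}$ is comparable to $T_{G'}$, where $G'$ is built from (5.3). So we need only estimate $T_G$ for the matrices $(aI,aI,hI)$ in the two cases
$$(a,h)=(1,1)\qquad\text{and}\qquad(a,h)=(\sqrt2c_1,\ c_2/\sqrt2).\tag{6.2}$$

For a parameter $\chi>0$, consider
$$\min\Big\{\tfrac\epsilon2(x_1-x_2)^2\ \Big|\ \epsilon(x_1-1)=0,\ \ \epsilon\chi(x_2-1)=0,\ \ x_2-y=0,\ \ x,y\ge0\Big\}.$$
It is solved by $x_1=x_2=y=1$, $\lambda=0$. Here $K=K_0+\epsilon K_1$ and $G=G_0+O(\epsilon^2)$. The matrix $K_0$ is skew-symmetric, with kernel $\{x_2=y,\ \lambda_3=0\}$. In the coordinates $(x_1,x_2,\lambda_1,\lambda_2)$ on this kernel, $G_0$ is $\operatorname{diag}(m_1,m_2,1/h,1/h)$, where
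$$m_1=(1+\mu)a,\qquad m_2=2m_1+2h.$$
Let $V_0$ be the $G_0$-orthogonal compression of $G_0^{-1}K_1$ to the kernel. The system $\dot u=-V_0u$ reads
$$\begin{aligned}
m_1\dot x_1&=\lambda_1-(x_1-x_2),&\dot\lambda_1&=-hx_1,\\
m_2\dot x_2&=\chi\lambda_2+(x_1-x_2),&\dot\lambda_2&=-h\chi x_2.
\end{aligned}\tag{6.3}$$
These are two oscillators, with squared frequencies $\omega_1^2=h/m_1$ and $\omega_2^2=h\chi^2/m_2$, joined by a damper. The squared $G_0$-norm decreases at the rate $2(x_1-x_2)^2$.

An eigenvector whose eigenvalue $s$ lies on the imaginary axis must therefore have $x_1=x_2$. This common value is nonzero, since otherwise the whole vector vanishes. Hence $s^2=-\omega_1^2=-\omega_2^2$. In particular, $V_0$ is invertible. If $\omega_1\ne\omega_2$, then $e^{-tV_0}\to0$ as $t\to\infty$. If $\omega_1=\omega_2$, then $\mathrm i\omega_1$ is an eigenvalue with a one-dimensional eigenspace. It is a simple eigenvalue, because $e^{-tV_0}$ is bounded for $t\ge0$.

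The matrix $G_0^{-1}K_0$ is skew-adjoint in the $G_0$ inner product, so its zero eigenvalue is semisimple. By analytic perturbation theory [13, Chapter II], a similarity of the form $I+O(\epsilon)$ brings $G^{-1}K$ to the block form $\epsilon V_\epsilon\oplus F_\epsilon$. Here $V_\epsilon=V_0+O(\epsilon)$ and $F_\epsilon=F_0+O(\epsilon)$, with $F_0$ skew-adjoint and invertible. Thus $K$ is invertible for small $\epsilon>0$, and $\|(I+F_0)^{-1}\|_{G_0}<1$. There are two cases.

- If $\omega_1\ne\omega_2$, then $(I+G^{-1}K)^{-\lfloor t/\epsilon\rfloor}\to e^{-tV_0}\oplus0$ for each $t>0$. Taking $t$ large gives $T_G=O(\epsilon^{-1})$.
- If $\omega_1=\omega_2$, then $I+G^{-1}K$ has an eigenvalue $1+\mathrm i\epsilon\omega_1+O(\epsilon^2)$, of modulus $1+O(\epsilon^2)$. Hence $T_G=\Omega(\epsilon^{-2})$.

The second case occurs exactly when $\chi^2=2+2h/((1+\mu)a)$. If $c_2\ne2c_1$, the two pairs in (6.2) give different values of $\chi$. Choosing one or the other yields the two families.

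If $c_2=2c_1$, the second pair in (6.2) is $(c,c)$ with $c\ne1$. Delete the first constraint, add a variable $x_0$ to the $x$-block, and use the monotone map
$$f(x_0,x_1,x_2)=\epsilon\,(x_1-1,\ \ 1-x_0+x_1-x_2,\ \ x_2-x_1).$$
The solution has $x_0=1$. The reduced system is (6.3) with $x_0$ in place of $\lambda_1$, except that its equation is now $m_1\dot x_0=-x_1$. So $\omega_1^2=1/m_1^2$, and the frequencies agree exactly when $\chi^2=m_2/(hm_1^2)$. For $(a,h)=(c,c)$ this value is proportional to $c^{-2}$. It again differs between the two pairs, and we conclude as before. □

### 6.3 A single starting point

Theorem 4.1 has no analogue for one prescribed starting point and accuracy.

**Theorem 6.3.** *Fix $\mu,\sigma\in(0,1)$ and $\gamma\in(0,2)$, and let $R=S=I$, $H=1$. There are a weight $\beta^*\in(0,1)$, a starting point, an accuracy, and a family of convex quadratic programs with a common unique solution, with the following property. Along the family, the number of iterations needed to come within that accuracy of the solution is bounded for $\beta=\beta^*$, and tends to infinity for both $\beta=0$ and $\beta=1$.*

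**Proof:** Minimize $\frac12(x_1+x_2-3)^2+\frac12(y-1)^2$ subject to $\epsilon(x_1-x_2-u)=0$ and $x,y\ge0$. Start from $x^0=(2+s,1)$, $y^0=1$, $\lambda^0=0$, with a small fixed $s>0$.

First let $\epsilon=0$. Then $y$ and $\lambda$ do not move, $x^k$ stays near $(2,1)$, and the projection is inactive. By (3.9),
$$r_i(1+\mu x_i/\tilde x_i)=\tilde x_1+\tilde x_2-3\qquad(i=1,2).$$
Since $r^k\to0$, we have $x_1^k+x_2^k\to3$. The same equation gives $\xi_1=(\frac12+O(s))\xi_2$. Each step lowers $x_1-x_2$ by $h_k(1-\beta)(\xi_2-\xi_1)/(1+\mu)$. The differences $\xi_2-\xi_1$ are nonnegative, and positive at $k=0$. Their sum is bounded uniformly in $\beta$, by (3.7) and (3.8).

Thus $u(\beta)=\lim_k(x_1^k-x_2^k)$ exists, and $0<u(1)-u(\beta)=O(1-\beta)$ for $\beta<1$. Choose $\beta^*$ near 1 with $u(0)<u(\beta^*)<u(1)$, and set $u=u(\beta^*)$.

For every $\epsilon>0$, the unique solution is the limit of the run with $\epsilon=0$ and $\beta=\beta^*$. This point also solves the problem with $\epsilon=0$. The runs with $\epsilon=0$ and $\beta\in\{0,1\}$ have other limits, so by Fejér monotonicity they keep a positive distance from it. Fix an accuracy below this distance. Each iterate depends continuously on $\epsilon$, and the claim follows on letting $\epsilon\to0$. □

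## 7 Conclusions

For solvable SVIs with continuous monotone operators, the weights in the method of [2] change the local halving time by at most a factor of order $1/(\gamma(2-\gamma\sigma))$, and linear programs attain this order. The factor can thus be unbounded only as $\gamma\to0$ or $\gamma\sigma\to2$. For fixed $\gamma$, $\sigma$ and $\mu$, the parallel and sequential methods have comparable halving times on every problem under the $\sqrt2$ rescaling. Under any other pair of scaling factors they can differ quadratically. Numerical comparisons of the two methods should therefore include this rescaling.

We have not optimized the absolute constants, and our bounds are consistent with the moderate gains reported in [2]. In Theorem 6.1 the slow choice is $\beta_1=0$. We do not know whether $T(1)/T^-$, the loss incurred by $\beta_2=0$, is bounded by an absolute constant.
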